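\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}

\title{A Short Proof of the Factorization Theorem for\\ Jacobian Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Scarvelis and Solomon states that a learning problem keeps its optimal value when a penalty on the nuclear norm of $Jf$ is traded for the mean of the squared Frobenius norms of $Jg$ and $Jh$, where $f = g \circ h$. The original argument glues and mollifies local affine factorizations, and its mollification step has a gap. We give a one-page proof by writing down explicit smooth factors. The inner map $h$ is built from Nash spirals, and the outer map $g$ is chosen so that $g \circ h$ is exactly $f$. The proof needs only the singular value decomposition, a partition of unity, and the rules of differentiation. It compares the two penalties at every point, so it applies to every compactly supported data distribution and every continuous loss.
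\end{abstract}

\section{Introduction}\label{sec:intro}

A model of data with few degrees of freedom should respond to few input directions at a time. The \emph{nuclear norm} $\|Jf[x]\|_*$ of its Jacobian promotes this behavior, but evaluating it takes a singular value decomposition (SVD) at each training point. \citet{scarvelis2024} remove this cost by writing $f = g \circ h$ and penalizing the squared \emph{Frobenius} norms of $Jg$ and $Jh$ instead. Their main theorem asserts that the two regularized problems have the same infimum.

Why does this need more than linear algebra? At any one point, the SVD splits $Jf[x]$ into two optimal matrix factors. As $x$ varies, however, these factors need not be the Jacobians of any functions. The original argument freezes them on Voronoi cells, mollifies the resulting discontinuous maps, and follows the loss and both penalties through a limit. This takes several pages, and it overlooks the energy that mollification creates at the jumps.

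We avoid gluing maps altogether. We approximate $Jf$ by a finite sum of rank-one terms and give each term its own latent plane, in which $h$ winds quickly around a small circle. Because the circle is small, this motion can be switched on and off at almost no cost. A matching formula for $g$ then recovers $f$ exactly, so the loss never has to be estimated. \textbf{The theorem follows from differentiating two explicit formulas.}

\section{Related work}\label{sec:related-work}

\paragraph{Nuclear norm regularization.}

\citet{rennie2005} replace the nuclear norm of a matrix by the squared Frobenius norms of two factors in order to train collaborative filters. \citet[Theorem 3.1]{scarvelis2024} formulate the non-linear version, and theirs is the closest work to ours. We keep their argument for the easy inequality and their idea of taking SVDs of $Jf$ at finitely many points, but rely on none of their results. \citet{walker2026} quote the theorem in a study of Jacobian alignment. We know of no argument for it other than the original one, which we revisit in Section \ref{sec:validation}.

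\paragraph{Isometric embeddings.}

The oscillations that we use are due to \citet{nash1954, nash1956}. Nash decomposes a metric into rank-one pieces, realizes each piece approximately by a spiral $\frac{a}{\lambda}(\cos \lambda\varphi, \sin\lambda\varphi)$, and, in the second paper, places these spirals in separate coordinates beside a short embedding. See \citet{delellis2016} for an exposition. Our map $h$ is an instance of this construction. What we add is the companion map $g$ and the resulting identity for the penalty. We do not invoke any embedding theorem, and we need none of the iteration by which Nash makes his maps exactly isometric.

\section{Method}\label{sec:method}

This section fixes notation, states the theorem, and presents our construction. It then records a bound on the inner dimension, which the proof of the theorem does not need.

\subsection{Preliminaries}\label{sec:preliminaries}

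Let $r = \min(m,n)$. We write an SVD of $A \in \R^{m \times n}$ as $A = \sum_{s=1}^r \sigma_s u_s v_s^\top$, with $\sigma_s \geq 0$ and orthonormal families $(u_s)$ and $(v_s)$. Then $\|A\|_* = \sum_s \sigma_s$ and $\|A\|_F^2 = \sum_s \sigma_s^2$, so $\|A\|_F \leq \|A\|_*$. For all $A \in \R^{m \times d}$ and $B \in \R^{d \times n}$,
\begin{equation}\label{eq:matrix}
    \|AB\|_* \leq \frac 1 2 \left( \|A\|_F^2 + \|B\|_F^2 \right).
\end{equation}
Appendix \ref{sec:proof-matrix} contains the one-line proof of this standard inequality.

For a compact set $K$, an element of $C^\infty(K)$ is a smooth map on a neighborhood of $K$, and $J$ denotes its ordinary Jacobian. After multiplying by a cutoff equal to $1$ near $K$, we may and do take all such maps to be smooth on the whole space. We abbreviate the factored penalty by
\begin{equation*}
    P_{g,h}(x) = \frac 1 2 \left( \|Jg[h(x)]\|_F^2 + \|Jh[x]\|_F^2 \right).
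\end{equation*}

\subsection{Our key result}\label{sec:key-result}

\citet{scarvelis2024} state the following theorem for absolutely continuous $\mu$ and continuously differentiable $\ell$. Our proof needs neither assumption.

\begin{theorem}\label{thm:main}
    Let $\mu$ be a Borel probability measure on a compact set $\Omega \subseteq \R^n$, let $\ell : \R^m \times \R^n \rightarrow \R$ be continuous, and let $\eta \geq 0$. Then
    \begin{multline}\label{eq:main}
        \inf_{f \in C^\infty(\Omega)} \underset{x \sim \mu}{\E} \left[ \ell(f(x),x) + \eta \|Jf[x]\|_* \right]
        \\ = \inf_{\substack{h \in C^\infty(\Omega) \\ g \in C^\infty(h(\Omega))}} \underset{x \sim \mu}{\E} \left[ \ell(g(h(x)),x) + \frac{\eta}{2} \left( \|Jg[h(x)]\|_F^2 + \|Jh[x]\|_F^2 \right) \right].
    \end{multline}
\end{theorem}

Here $f$ and $g$ take values in $\R^m$ and $h$ takes values in $\R^d$. As in the original statement, the second infimum also ranges over $d$. \textbf{We obtain the theorem from a pointwise statement that involves neither $\mu$ nor $\ell$:}

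\begin{proposition}\label{prop:factor}
    Let $f : \R^n \rightarrow \R^m$ be smooth, let $\Omega \subseteq \R^n$ be compact, and let $\delta > 0$. There are an integer $d$ and smooth maps $h : \R^n \rightarrow \R^d$ and $g : \R^d \rightarrow \R^m$ such that $g \circ h = f$ and
    \begin{equation*}
        P_{g,h}(x) \leq \|Jf[x]\|_* + \frac{n+4}{2}\,\delta^2 \qquad \text{for all } x \in \Omega.
    \end{equation*}
\end{proposition}

Both statements are proved in full in Appendix \ref{sec:proof-main}.

\paragraph{Proof sketch.}

Call the two sides of \eqref{eq:main} $(L)$ and $(R)$. The chain rule and \eqref{eq:matrix} give $(L) \leq (R)$, and Proposition \ref{prop:factor} gives $(R) \leq (L)$. The proposition takes three steps:

\begin{enumerate}
    \item Average finitely many SVDs to get $Jf \approx M := \sum_k a_k^2\, u_k v_k^\top$ and $\sum_k a_k^2 \approx \|Jf\|_*$, where the $a_k$ are smooth functions and the $u_k, v_k$ are constant unit vectors.
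    \item Let $h$ store a shrunken copy $\delta x$ of its input and, for each $k$, the point of the plane with radius $a_k(x)/\lambda$ and angle $\lambda v_k^\top x$. Let $g$ evaluate $f$ on the stored input and add a correction that vanishes on the image of $h$.
    \item Differentiate. Without the correction, $Jg$ would contain the large block $Jf/\delta$. The correction turns it into $(Jf - M)/\delta$, which is small. For large $\lambda$, each of the two squared Frobenius norms is then close to $\sum_k a_k^2$.
\end{enumerate}

\subsection{Bounding the inner dimension}\label{sec:dimension}

The dimension $d$ in Proposition \ref{prop:factor} may grow as $\delta$ shrinks. Under the original hypothesis on $\mu$, spirals with disjoint supports can share a latent plane, and a fixed dimension suffices.

\begin{theorem}\label{thm:dimension}
    If $\mu$ is absolutely continuous with respect to Lebesgue measure, then \eqref{eq:main} also holds with the inner dimension fixed at $d = n + 2\min(m,n)$.
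\end{theorem}

Appendix \ref{sec:proof-dimension} derives this from the same computation.

\section{Validation}\label{sec:validation}

We illustrate both constructions on a case that can be checked by hand. Let $n = m = 1$, let $f(x) = x^3/3$, and let $\mu$ be uniform on $[1,2]$, so that $\|Jf[x]\|_* = x^2$.

\paragraph{Spiral factors.}

One spiral with $a(x) = x$ is enough, and our maps are
\begin{equation*}
    h(x) = \left( \delta x,\ \frac{x \cos \lambda x}{\lambda},\ \frac{x \sin \lambda x}{\lambda} \right), \qquad
    g(\delta y, z_1, z_2) = \frac{y^3}{3} + y \left( z_2 \cos \lambda y - z_1 \sin \lambda y \right).
\end{equation*}
Then $g \circ h = f$ and $Jg[h(x)] = (0, -x \sin \lambda x, x \cos \lambda x)$, while $\|Jh[x]\|_F^2 = \delta^2 + x^2 + \lambda^{-2}$. The penalty is $x^2 + \frac 1 2 (\delta^2 + \lambda^{-2})$, which tends to the nuclear norm as $\delta \rightarrow 0$ and $\lambda \rightarrow \infty$.

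\paragraph{Mollified piecewise affine factors.}

For this $f$, the construction of \citet[Appendix A.2]{scarvelis2024} sets $h(x) = \pm x_j x$ on the Voronoi cell of each center $x_j \in [1,2]$. This map has a non-zero jump at any point $b$ where two cells meet. Its mollification $h_\epsilon$ at a small scale $\epsilon$ agrees with $h$ at $b \pm \epsilon$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
    \int_{b-\epsilon}^{b+\epsilon} |h_\epsilon'(x)|^2 \, \mathrm{d}x \geq \frac{|h(b+\epsilon) - h(b-\epsilon)|^2}{2\epsilon} \underset{\epsilon \rightarrow 0}{\longrightarrow} \infty.
\end{equation*}
The original argument appeals to dominated convergence to claim that $\int |h_\epsilon'|^2 \, \mathrm{d}\mu$ has a finite limit. That step therefore fails as written. Our proof shows that the theorem itself is correct.

\section{Conclusion}\label{sec:conclusion}

On a compact set, every smooth map has an exact factorization whose Frobenius penalty is uniformly close to its Jacobian nuclear norm. This yields the theorem of Scarvelis and Solomon at once, and extends it to empirical distributions and to data on low-dimensional manifolds.

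Like the original theorem, our results concern infima over all smooth maps. Our factors oscillate quickly, and we make no claim that a given network can represent them or that training will find them. We have also not tried to find the smallest inner dimension in Theorem \ref{thm:dimension}.

\begin{thebibliography}{9}

\bibitem[De~Lellis(2016)]{delellis2016}
Camillo De~Lellis.
\newblock The masterpieces of John Forbes Nash Jr.
\newblock arXiv:1606.02551, 2016.

\bibitem[Nash(1954)]{nash1954}
John Nash.
\newblock $C^1$ isometric imbeddings.
\newblock \emph{Annals of Mathematics}, 60(3):383--396, 1954.

\bibitem[Nash(1956)]{nash1956}
John Nash.
\newblock The imbedding problem for Riemannian manifolds.
\newblock \emph{Annals of Mathematics}, 63(1):20--63, 1956.

\bibitem[Rennie and Srebro(2005)]{rennie2005}
Jason D.~M. Rennie and Nathan Srebro.
\newblock Fast maximum margin matrix factorization for collaborative prediction.
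\newblock In \emph{International Conference on Machine Learning}, 2005.

\bibitem[Scarvelis and Solomon(2024)]{scarvelis2024}
Christopher Scarvelis and Justin Solomon.
\newblock Nuclear norm regularization for deep learning.
\newblock In \emph{Advances in Neural Information Processing Systems 37}, 2024. arXiv:2405.14544.

\bibitem[Walker et~al.(2026)]{walker2026}
Thomas Walker, T.~Mitchell Roddenberry, Ahmed~Imtiaz Humayun, Randall Balestriero, and Richard Baraniuk.
\newblock The geometric structure of models learning sparse data.
\newblock arXiv:2605.08464, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Equation \eqref{eq:matrix}}\label{sec:proof-matrix}

Take an SVD $AB = \sum_s \sigma_s u_s v_s^\top$. Since the families $(u_s)$ and $(v_s)$ are orthonormal,
\begin{equation*}
    \|AB\|_* = \sum_s \langle A^\top u_s, B v_s \rangle
    \leq \frac 1 2 \sum_s \left( \|A^\top u_s\|_2^2 + \|B v_s\|_2^2 \right)
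    \leq \frac 1 2 \left( \|A\|_F^2 + \|B\|_F^2 \right). \quad \blacksquare
\end{equation*}

\subsection{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:factor}}\label{sec:proof-main}

Write $E_L(f)$ and $E_R(g,h)$ for the two expectations in \eqref{eq:main}, and $(L)$ and $(R)$ for their infima. Both expectations are finite because their integrands are continuous on the compact set $\Omega$.

\subsubsection{$(L) \leq (R)$}

For any admissible $g$ and $h$, the map $f = g \circ h$ is smooth and $Jf[x] = Jg[h(x)]Jh[x]$. By \eqref{eq:matrix}, $\|Jf[x]\|_* \leq P_{g,h}(x)$. Hence $(L) \leq E_L(f) \leq E_R(g,h)$, and we take the infimum over $g$ and $h$.

\subsubsection{$(R) \leq (L)$}

Fix a smooth $f$ and $\delta > 0$. We construct the factors promised by Proposition \ref{prop:factor}.

\paragraph{Splitting $Jf$ into rank-one terms.}

By continuity and compactness, we can cover $\Omega$ with finitely many open balls $B_j$, with centers $x_j$, such that $\|Jf[x] - Jf[x_j]\|_* \leq \delta^2$ for $x \in B_j$. Choose smooth functions $\phi_j : \R^n \rightarrow \R$ that vanish outside $B_j$ and satisfy $\sum_j \phi_j^2 = 1$ on $\Omega$.\footnote{Take smooth $\psi_j$ positive on $B_j$ and zero elsewhere, and $\chi \in C_c^\infty(\bigcup_j B_j)$ equal to $1$ on $\Omega$. Set $\phi_j = \chi \psi_j / (\sum_i \psi_i^2)^{1/2}$, extended by zero.} Take SVDs $Jf[x_j] = \sum_{s=1}^r \sigma_{js} u_{js} v_{js}^\top$, put $a_{js} = \sqrt{\sigma_{js}}\, \phi_j$, and number the pairs $(j,s)$ as $k = 1, \dots, N$. Then
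\begin{equation*}
    M(x) := \sum_k a_k(x)^2\, u_k v_k^\top = \sum_j \phi_j(x)^2 Jf[x_j],
    \qquad
    \sum_k a_k(x)^2 = \sum_j \phi_j(x)^2 \|Jf[x_j]\|_*.
\end{equation*}
For $x \in \Omega$, both sums over $j$ are convex combinations over indices with $x \in B_j$. The triangle inequality and $\|\cdot\|_F \leq \|\cdot\|_*$ therefore give
\begin{equation}\label{eq:split}
    \|Jf[x] - M(x)\|_F \leq \delta^2, \qquad \sum_k a_k(x)^2 \leq \|Jf[x]\|_* + \delta^2 \qquad (x \in \Omega).
\end{equation}

\paragraph{Defining $g$ and $h$.}

For $\lambda > 0$, consider the rotating orthonormal bases of $\R^2$
\begin{equation*}
    p_k(x) = \begin{pmatrix} \cos (\lambda v_k^\top x) \\ \sin (\lambda v_k^\top x) \end{pmatrix},
    \qquad
    q_k(x) = \begin{pmatrix} -\sin (\lambda v_k^\top x) \\ \cos (\lambda v_k^\top x) \end{pmatrix},
\end{equation*}
which satisfy $Jp_k = \lambda q_k v_k^\top$ and $Jq_k = -\lambda p_k v_k^\top$. Let $\R^d = \R^n \times (\R^2)^N$, and define smooth maps on all of $\R^n$ and $\R^d$ by
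\begin{align}
    h(x) &= \left( \delta x,\ \frac{a_1(x)}{\lambda}\, p_1(x),\ \dots,\ \frac{a_N(x)}{\lambda}\, p_N(x) \right), \label{eq:h} \\
    g(\delta y, z_1, \dots, z_N) &= f(y) + \sum_k a_k(y) \, \langle q_k(y), z_k \rangle \, u_k. \label{eq:g}
\end{align}
The point $h(x)$ corresponds to $y = x$ and $z_k = a_k(x) p_k(x)/\lambda$, where
\begin{equation}\label{eq:on-image}
    \langle q_k(x), z_k \rangle = 0, \qquad \lambda \langle p_k(x), z_k \rangle = a_k(x).
\end{equation}
The first of these relations shows that $g(h(x)) = f(x)$ for all $x \in \R^n$.

\paragraph{Computing the penalty.}

We suppress the argument $x$. The blocks of $Jh$ are $\delta I_n$ and the matrices $a_k q_k v_k^\top + \lambda^{-1} p_k \nabla a_k^\top$. Since $p_k, q_k$ are orthonormal and $v_k$ is a unit vector,
\begin{equation*}
    \|Jh\|_F^2 = n\delta^2 + \sum_k a_k^2 + \frac{1}{\lambda^2} \sum_k \|\nabla a_k\|_2^2.
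\end{equation*}
At $h(x)$, the derivative of \eqref{eq:g} in $z_k$ is $a_k u_k q_k^\top$. By \eqref{eq:on-image}, its derivative in $y$ is
\begin{equation*}
    Jf + \sum_k u_k \left( \langle q_k, z_k \rangle \nabla a_k^\top - \lambda a_k \langle p_k, z_k \rangle v_k^\top \right) = Jf - M.
\end{equation*}
The first argument of $g$ is $\delta y$, so the first block of $Jg[h(x)]$ is $(Jf - M)/\delta$, and
\begin{equation*}
    \|Jg[h(x)]\|_F^2 = \frac{1}{\delta^2} \|Jf - M\|_F^2 + \sum_k a_k^2.
\end{equation*}
Averaging the two squared norms yields the identity
\begin{equation}\label{eq:identity}
    P_{g,h} = \sum_k a_k^2 + \frac 1 2 \left( n\delta^2 + \frac{1}{\delta^2} \|Jf - M\|_F^2 + \frac{1}{\lambda^2} \sum_k \|\nabla a_k\|_2^2 \right).
\end{equation}
The $a_k$ do not depend on $\lambda$, so we may choose $\lambda$ large enough that $\lambda^{-2} \sum_k \|\nabla a_k\|_2^2 \leq \delta^2$ on $\Omega$. Inserting \eqref{eq:split} into \eqref{eq:identity} gives $P_{g,h} \leq \|Jf\|_* + \frac{n+4}{2}\delta^2$ on $\Omega$, which proves Proposition \ref{prop:factor}.

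Since $g \circ h = f$, the two loss terms coincide, and $(R) \leq E_R(g,h) \leq E_L(f) + \eta \frac{n+4}{2} \delta^2$. Letting $\delta \rightarrow 0$ and taking the infimum over $f$ gives $(R) \leq (L)$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:dimension}}\label{sec:proof-dimension}

The inequality $(L) \leq (R)$ holds for each fixed $d$. For the converse, fix a smooth $f$ and $\delta > 0$, and let $C = \max_{x \in \Omega} \|Jf[x]\|_*$.

\paragraph{Making the supports disjoint.}

Let the $B_j$ now be the finitely many open cubes of a regular grid that meet $\Omega$, and pick $x_j \in B_j \cap \Omega$. By uniform continuity, a fine enough grid has $\|Jf[x] - Jf[x_j]\|_* \leq \delta^2$ for $x \in B_j \cap \Omega$. The faces of the grid are $\mu$-null, so there are closed cubes $K_j \subset B_j$ whose union $K$ satisfies $\mu(\Omega \setminus K) \leq \delta^4$. Choose $\phi_j \in C_c^\infty(B_j)$ with $0 \leq \phi_j \leq 1$ and $\phi_j = 1$ on $K_j$, and define $u_{js}, v_{js}, a_{js}, p_{js}, q_{js}$ and $M$ as before.

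Now $\sum_j \phi_j^2 \leq 1$, with equality on $K$. Hence the second bound in \eqref{eq:split} holds on $\Omega$ and the first holds on $\Omega \cap K$, while $\|Jf - M\|_F \leq 2C$ on all of $\Omega$. It follows that
\begin{equation}\label{eq:mean-error}
    \underset{x \sim \mu}{\E} \|Jf[x] - M(x)\|_F^2 \leq (1 + 4C^2)\, \delta^4.
\end{equation}

\paragraph{Sharing the latent planes.}

With $\R^d = \R^n \times (\R^2)^r$, set
\begin{align*}
    h(x) &= \Big( \delta x,\ \frac 1 \lambda \sum_j a_{j1}(x)\, p_{j1}(x),\ \dots,\ \frac 1 \lambda \sum_j a_{jr}(x)\, p_{jr}(x) \Big), \\
    g(\delta y, z_1, \dots, z_r) &= f(y) + \sum_{j,s} a_{js}(y) \, \langle q_{js}(y), z_s \rangle \, u_{js}.
\end{align*}
The $\phi_j$ have disjoint compact supports, so each point of $\R^n$ has a neighborhood on which all but at most one of them vanish. For $x$ and $y$ in such a neighborhood, these formulas reduce to \eqref{eq:h} and \eqref{eq:g} with $N = r$. Thus $g \circ h = f$ and \eqref{eq:identity} hold everywhere. Choosing $\lambda$ as before, integrating \eqref{eq:identity}, and using \eqref{eq:mean-error}, we find
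\begin{equation*}
    E_R(g,h) \leq E_L(f) + \eta \left( \frac{n+4}{2} + 2C^2 \right) \delta^2.
\end{equation*}
As $C$ does not depend on $\delta$, we conclude by letting $\delta \rightarrow 0$ and taking the infimum over $f$. $\blacksquare$

\end{document}
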